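# A short proof of the Salazar–Skutella theorem on $k$-splittable min-cost flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salazar and Skutella showed that, for nonnegative arc costs, any single-source flow $x$ can be turned in polynomial time into a flow of no larger cost that uses at most $k$ paths per commodity and sends at most $\frac{2k}{2k-1}x_e+d_{\max}/k$ units through each arc $e$, where $d_{\max}$ is the largest demand. We give a short proof that relies only on flow decomposition and on integral minimum cost flows.

*Keywords:* Approximation algorithm, minimum cost flow, unsplittable flow, $k$-splittable flow

## 1. Introduction

This note concerns the routing problem below. Kleinberg [1] introduced the *unsplittable* case $k=1$, and flows on at most $k$ paths go back to Baier, Köhler, and Skutella [2].

**Single-source $k$-splittable min-cost flow problem.**

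*Given:* A digraph $G=(V,E)$ with arc capacities and arc costs $c\in\mathbb R^E$, a source $s$, an integer $k\ge1$, and commodities $i=1,\dots,p$, each with a sink $t_i$ and a demand $d_i\ge0$.

*Task:* Distribute every demand $d_i$ over at most $k$ paths from $s$ to $t_i$, so that the total flow $y$ respects the capacities and $c(y)=\sum_{e}c_ey_e$ is as small as possible.

A vector $x\in\mathbb R^E_{\ge0}$ is a *flow satisfying $d$* if its net inflow at every node $v\ne s$ equals the total demand located at $v$. It is *$k$-splittable* if it is a sum of path flows as in the task above. Its *support* is the set of arcs $e$ with $x_e>0$. We write $d_{\max}:=\max_i d_i$.

Since the problem is NP-hard, one usually computes an ordinary flow $x$ first and then rounds it. For $k=1$, Dinitz, Garg, and Goemans [3] achieve $y_e\le x_e+d_{\max}$ on all arcs, without control of the cost. Goemans conjectured that $c(y)\le c(x)$ can be ensured as well. Rybin announced a counterexample in 2026; see [4] for an account.

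The conjectured statement does hold when all demands are powers of 2, by work of Kolliopoulos and Stein [5] and Skutella [6]. For general demands, Skutella obtains $y_e\le2x_e+d_{\max}$ without increasing the cost. He rounds the demands down and removes the surplus from $x$ along most expensive paths. Kolliopoulos [7] carries this method over to $k=2$, with the bound $\frac43x_e+\frac23d_{\max}$. Salazar and Skutella [8] improve the additive term and treat every $k$.

**Theorem 1** ([8, Theorem 2]). *Let $k$ be a positive integer and let $x$ be a flow satisfying $d$. Assume that $c\ge0$ or, more generally, that the support of $x$ contains no directed cycle of negative cost. Then one can compute in polynomial time a $k$-splittable flow $y$ satisfying $d$ such that $c(y)\le c(x)$ and*

$$y_e\le\frac{2k}{2k-1}\,x_e+\frac{d_{\max}}k\qquad\text{for all }e\in E.\tag{1}$$

The condition on the costs is not spelled out in [8], but some such condition is needed; see the remark at the end of Section 2. If $x$ respects the capacities and no capacity is below $d_{\max}$, then $y$ exceeds the capacities by a factor of at most $1+\frac1k+\frac1{2k-1}$.

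The proof in [8] rounds the demands up and solves an auxiliary flow problem with lower and upper bounds. It then invokes a theorem of Martens, Salazar, and Skutella [9], which itself builds on [5,6], to express the solution as a convex combination of unsplittable flows. All members of this family are scaled back, and the cheapest result is returned. We know of no other proof of Theorem 1 for general $k$. Recently, Kumar and Swamy [10] obtained cost-preserving 2-splittable flows with $y_e\le x_e+d_{\max}$. Compared with (1) for $k=2$, their bound is stronger on heavily loaded arcs and weaker on lightly loaded ones.

**Our contribution.** We prove Theorem 1 from textbook facts with a single loop: cut each demand off after $k$ binary terms, route these terms in increasing order of size, and scale the paths up to the true demands. Two observations make this sufficient.

First, the final scaling respects the cost bound automatically. All paths lie in the support of the first flow computed by the loop, and the optimality of that flow bounds the cost of whatever is added to them. We therefore need neither the convex decomposition theorem and the auxiliary flow problem of [8], nor the removal of most expensive paths of [6,7].

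Second, rounding down is as good as rounding up if the unit is chosen correctly. Let
$$\alpha:=\frac{2k}{2k-1}.$$
Taking $d_{\max}/k$ as the largest binary term leads to the bound $\alpha(x_e+d_{\max}/k)$, which for $k=2$ is that of [7]. The smaller unit $d_{\max}/(\alpha k)$ admits the same factor $\alpha$ and gives (1).

The remaining ingredients come from earlier work, and we prove what we need of them. The loop is the procedure of [5,6] for powers of 2. Rounding down to sums of such powers is taken from [7], and Lemma 1 is the downward counterpart of [8, Lemma 1]. A comparison of an optimal flow with a modified one occurs in [8, Lemma 3], where it is applied to the average of the family. Our Lemma 3 takes only a small step within the support, as Swamy, Traub, Vargas Koch, and Zenklusen [11] do in their analysis of a technique of Linhares and Swamy [12].

## 2. Proof of Theorem 1

We use two standard facts; see, e.g., [13]. A vector is *$g$-integral* if its entries are integer multiples of $g$.

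* *Flow decomposition.* A flow satisfying $d$ can be decomposed in polynomial time into flows on directed cycles and, for each $i$, flows of total value $d_i$ on at most $|E|$ paths from $s$ to $t_i$.
* *Integrality.* A feasible min-cost flow problem with finite $g$-integral capacities and $g$-integral demands has a $g$-integral solution that is optimal among all feasible flows. Such a solution can be computed in polynomial time.

Discard all commodities with $d_i=0$ or $t_i=s$. If none is left, or if $k\ge|E|$, it suffices to decompose $x$ and drop the cycles. Otherwise, scale $x$ and $d$ so that $d_{\max}=\alpha k$. Then (1) becomes
$$y\le\alpha(x+1).$$
Here and below, inequalities between vectors and additions of scalars are meant arc by arc.

**Lemma 1.** *If $0<a\le\alpha k$, then there is a sum $\bar a$ of at most $k$ terms from $\{1,\frac12,\frac14,\dots\}$ with $\bar a\le a\le\alpha\bar a$.*

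**Proof.** Write $a$ as a sum of $\lfloor a\rfloor$ ones, followed by the decreasing powers of 2 in the binary expansion of $a-\lfloor a\rfloor$. If there are at most $k$ terms, take $\bar a=a$. Otherwise, let $\bar a$ be the sum of the first $k$ terms and let $g$ be the $k$th term. If $g=1$, then $\bar a=k$ and we are done. If $g<1$, then each earlier term is at least $2g$, and the later terms add up to at most $g$. Hence $a-\bar a\le g\le\bar a/(2k-1)$. $\square$

Apply Lemma 1 to every demand $d_i$, and call the terms of $\bar d_i$ the *pieces* of commodity $i$. List the pieces of all commodities as $g_1\le\dots\le g_n\le1$, so that each divides the next. We regard piece $j$ as a demand of $g_j$ at the sink of its commodity $i(j)$. Paths are identified with their incidence vectors in $\mathbb R^E$.

**Algorithm.** Set $x^0:=x$. For $j=1,\dots,n$:

1. Obtain $u^j$ by rounding each entry of $x^{j-1}$ up to the nearest multiple of $g_j$. Compute a $g_j$-integral minimum cost flow $f^j\le u^j$ satisfying the pieces $j,\dots,n$.
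2. Choose any path $P_j$ from $s$ to $t_{i(j)}$ in the support of $f^j$, and set $x^j:=f^j-g_jP_j$.

Output
$$y:=\sum_{j=1}^n\frac{d_{i(j)}}{\bar d_{i(j)}}\,g_jP_j .$$

For the analysis, let $\bar y:=\sum_jg_jP_j$ be the flow before scaling. It satisfies $\bar d$, and Lemma 1 gives $\bar y\le y\le\alpha\bar y$.

**Lemma 2.** *The algorithm runs in polynomial time and returns a $k$-splittable flow $y\le\alpha(x+1)$ satisfying $d$.*

**Proof.** The problem in Step 1 is feasible. For $j=1$, reduce the path flows in a decomposition of $x$ until they satisfy $\bar d\le d$. For $j>1$, take $x^{j-1}$. The capacities and the remaining pieces are multiples of $g_j$, so $f^j$ exists by integrality. The path $P_j$ exists by flow decomposition, and $f^j$ is at least $g_j$ on each of its arcs. Thus $x^j$ is a $g_j$-integral flow satisfying the pieces $j+1,\dots,n$. The output sends $d_i$ units to $t_i$ along at most $k$ paths, one for each piece.

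Put $g_0:=0$. Then $u^j\le x^{j-1}+g_j-g_{j-1}$, because each entry of $u^j-x^{j-1}$ is less than $g_j$ and, for $j>1$, is a multiple of $g_{j-1}$. Therefore
$$g_jP_j=f^j-x^j\le(x^{j-1}-x^j)+(g_j-g_{j-1}).$$
Summing over $j$ yields
$$\bar y\le x-x^n+g_n\le x+1,\tag{2}$$
and so $y\le\alpha\bar y\le\alpha(x+1)$.

There are $n\le pk<p|E|$ iterations. For rational input all numbers have polynomial length, since the first $k$ nonzero binary digits of a fraction with denominator $N$ occur within $k\log_2(2N)$ places after the point. $\square$

**Lemma 3.** *The output satisfies $c(y)\le c(x)$.*

**Proof.** For $j<n$, the flow $x^j$ is feasible in iteration $j+1$, so $c(f^{j+1})\le c(x^j)$. Rounding up leaves zeros unchanged, so the supports of $x,f^1,x^1,\dots,f^n,x^n$ form a decreasing chain. In particular, $x^n$ is a circulation in the support of $x$, and thus $c(x^n)\ge0$. Hence
$$c(\bar y)=\sum_{j=1}^n\bigl(c(f^j)-c(x^j)\bigr)\le c(f^1)-c(x^n)\le c(f^1).\tag{3}$$

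The chain also shows that the flow $y-\bar y\ge0$ uses only arcs in the support of $f^1$. For sufficiently small $\varepsilon\in(0,1)$, the vector
$$z:=(1-\varepsilon)f^1+\varepsilon x-\varepsilon(y-\bar y)$$
is therefore nonnegative. It satisfies the demands $(1-\varepsilon)\bar d+\varepsilon d-\varepsilon(d-\bar d)=\bar d$. Moreover, $z\le u^1$, because $f^1\le u^1$ and $x\le u^1$. So $z$ is feasible in the first iteration, and $c(f^1)\le c(z)$. After rearranging and dividing by $\varepsilon$, this reads
$$c(y)-c(\bar y)\le c(x)-c(f^1).$$
Adding (3) gives $c(y)\le c(x)$. $\square$

Theorem 1 follows from Lemmas 2 and 3.

**Remark.** The assumption on $c$ served only to discard circulations, and it cannot simply be omitted. If $G$ consists of one $s$-$t_1$-path and a disjoint negative cycle on which $x$ is positive, then no flow on paths is as cheap as $x$. If one allows a $k$-splittable flow to contain a circulation besides its paths, the proof covers arbitrary real costs. Indeed, (2) and (3) give $\bar y+x^n\le x+1$ and $c(\bar y+x^n)\le c(f^1)$ without any assumption on $c$, so $y+x^n$ meets both bounds of Theorem 1.
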